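\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Solving LPV Lyapunov Tests with a Decay Margin: Cubic in the Order, Logarithmic in the Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete-time polytopic linear parameter-varying (LPV) system with $n$ states and $N$ vertices, poly-quadratic detectability is tested by $N^2$ linear matrix inequalities (LMIs), and so is poly-quadratic stabilizability by a polytopic gain. Checking a candidate solution takes $O(N^2n^3)$ arithmetic operations, whereas one dense Newton step takes on the order of $N^3n^6$. We prove that both tests can be solved deterministically in $O(N^2n^3\eps^{-2}\ln\kappa)$ operations, provided that some solution certifies the decay factor $1-\eps$ and has its eigenvalues in $[1/\kappa,1]$. The method uses rank-one corrections and works with logarithmic word length. It extends to general LMIs in positive-definite matrix variables that hold with a relative margin. For common quadratic Lyapunov functions and $\kappa\geqslant\eps^{-8}$, we determine, up to a constant factor, how many counterexample transitions a deterministic method needs. Our method attains this number when $\eps\geqslant n^{-1/2}$. The same corrections, run on-line, stabilize every system that passes the quadratic stabilizability test with a known margin, without knowledge of its parameter set.
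\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} reach of Lyapunov-based design is limited by the cost of computing a Lyapunov function. For a linear time-invariant (LTI) system $(A,B,C)$ with $n_x$ states, this cost is modest. Detectability and stabilizability amount to the existence of positive-definite solutions to, respectively,
\begin{equation}
P-A^\top PA+C^\top C\succ0,\quad S-ASA^\top+BB^\top\succ0.
\label{eq:lti}
\end{equation}
Although these LMIs have about $n_x^2/2$ unknowns, Riccati recursions solve them at $O(n_x^3)$ operations per step.

For polytopic LPV systems, the standard tool is the poly-quadratic (poly-Q) Lyapunov function of Daafouz and Bernussou~\cite{Daafouz2001}. Meijer, Dolk and Heemels~\cite{Meijer2023} extended~\eqref{eq:lti} to this setting. They made the resulting tests cheaper by removing gains and slack variables, which lowers the number of unknowns by a constant factor. With $N$ vertices, on the order of $Nn_x^2$ unknowns remain. Each Lyapunov matrix now has to satisfy several inequalities at once, so the Riccati recursion no longer applies. A dense Newton step for the LMIs costs on the order of $N^3n_x^6$ operations. In this note, we ask whether the cubic cost of the LTI case can be recovered.

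Existing methods give two kinds of guarantees. Interior-point and cutting-plane methods depend logarithmically on accuracy and conditioning. However, the best general bounds~\cite{Lee2015,Jiang2020,Huang2022} are at least $(Nn_x^2)^\omega$, where $\omega\geqslant2$ is the exponent of matrix multiplication. Gradient methods, such as~\cite{Liberzon2004}, take cheap steps, but their bounds are polynomial in the condition number of the solution. This number can be exponentially large: for $C=0$ and $A$ equal to twice a nilpotent Jordan block, it is at least $4^{n_x-1}$. Structure has been exploited by solving the Newton systems iteratively~\cite{Vandenberghe1995}, by eliminating a Lyapunov matrix that occurs in a single Kalman--Yakubovich--Popov inequality~\cite{Gramlich2023}, and by replacing the LMIs with a more conservative fixed-point problem~\cite{Gaubert2017}. Solvers that are insensitive to conditioning exist for packing and covering programs~\cite{AllenZhu2016}, in which the unknowns occur on only one side of each inequality. We know of no earlier guarantee for the LPV tests that is both cubic in $n_x$ and logarithmic in the conditioning.

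Our contributions are the following. Firstly, we solve the detectability test of~\cite{Meijer2023}, and its stabilizability test for polytopic gains, in
\begin{equation}
O\big(N^2n_x^3\,\eps^{-2}\ln\kappa\big)
\label{eq:main}
\end{equation}
operations (Theorems~\ref{thm:det} and~\ref{thm:stab}). The assumption is that some solution certifies the decay factor $1-\eps$ and has its eigenvalues in $[1/\kappa,1]$. Evaluating the LMIs once with classical linear algebra already takes on the order of $N^2n_x^3$ operations. Secondly, we obtain a similar bound for any system of LMIs in positive-definite matrix variables that holds with a relative margin (Theorem~\ref{thm:general}). Thirdly, we derive a controller that runs forward in time and stabilizes every system passing the quadratic test with a known margin (Theorem~\ref{thm:online}). Finally, we prove lower bounds on the number of counterexamples (Theorem~\ref{thm:lower}) and, conditionally, on the exponent of $N$ (Proposition~\ref{prop:seth}). The price of~\eqref{eq:main} is the factor $\eps^{-2}$, so interior-point methods keep the better bound for very small margins.

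The method is a relaxation method in the sense of Bregman~\cite{Bregman1967}. Its finite termination is in the tradition of the perceptron and of Yakubovich's algorithms~\cite{Yakubovich1966}. The potential function is the one that Byrd and Nocedal used for quasi-Newton methods~\cite{Byrd1989}. Low-rank updates based on it are known in metric learning~\cite{Kulis2009}, with regret bounds in~\cite{Jain2008} and with comparisons between two distances in~\cite{Amid2015}. Two further ingredients lead to~\eqref{eq:main}. A decay margin makes every correction lower the potential by a fixed amount, however ill-conditioned the iterate is. Moreover, violated directions can be found without refactoring any LMI.

Section~\ref{sec:prelim} recalls the tests, and Section~\ref{sec:method} develops the method. Sections~\ref{sec:det} and~\ref{sec:stab} apply it to observers and controllers. Section~\ref{sec:compl} contains a comparison and the lower bounds, and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

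{\bf Notation.} We write $\mathbb N_{[a,b]}=\{a,\dots,b\}$, $\mathbf e_i$ for the $i$-th unit vector, and $\succ$, $\succcurlyeq$ for the orders on symmetric matrices. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$. An \emph{operation} is an addition, subtraction, multiplication, division, square root or comparison of real numbers. Operations are exact unless a word length is stated. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout, $0<\eps\leqslant1/3$ and $\kappa\geqslant2$.

\section{Model class and preliminaries}\label{sec:prelim}
We study the system
\begin{equation}
x_{k+1}=A(p_k)x_k+Bu_k,\qquad y_k=Cx_k,
\label{eq:system}
\end{equation}
with $n_x$ states, $n_u\leqslant n_x$ inputs and $n_y\leqslant n_x$ outputs. The measured parameter $p_k$ varies arbitrarily in a compact set $\mathbb P$. The system is \emph{polytopic}, that is, $A(\pi)=\sum_{i\in\mathcal N}\xi_i(\pi)A_i$ with $\mathcal N=\mathbb N_{[1,N]}$ and continuous weights $\xi_i\geqslant0$ that sum to one. It is \emph{strictly polytopic} if each $\xi_i$ attains the value one on $\mathbb P$. An error system or closed loop is \emph{poly-Q stable} if it has a Lyapunov function $\sum_i\xi_i(p_k)x_k^\top P_ix_k$ with uniform quadratic bounds and uniform quadratic decrease.

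\subsection{The poly-quadratic tests}
\begin{lemma}[{\cite[Theorems 1 and 4]{Meijer2023}}]\label{lem:tests}
If matrices $P_i\succ0$ satisfy
\begin{equation}
P_i+C^\top C-A_i^\top P_jA_i\succ0,\quad i,j\in\mathcal N,
\label{eq:det}
\end{equation}
then the error dynamics with matrix $A(p_k)+L(p_k)C$ are poly-Q stable for
\begin{equation}
L(\pi)=-\textstyle\sum_i\xi_i(\pi)A_i(P_i+C^\top C)^{-1}C^\top.
\label{eq:L}
\end{equation}
If matrices $S_i\succ0$ and $K_i$ satisfy
\begin{equation}
S_j-(A_i+BK_i)S_i(A_i+BK_i)^\top\succ0,\quad i,j\in\mathcal N,
\label{eq:stabK}
\end{equation}
then $u_k=\sum_i\xi_i(p_k)K_ix_k$ makes the closed loop poly-Q stable. For strictly polytopic systems, \eqref{eq:det} is necessary for any observer gain to achieve poly-Q stability, and \eqref{eq:stabK} is necessary for any polytopic feedback gain to do so.
\end{lemma}

In the manner of~\cite{Geromel1991}, we absorb the gains in~\eqref{eq:stabK} into positive-definite unknowns $W_i$ of order $n_x+n_u$:
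\begin{equation}
[I\ \,0]\,W_j\,[I\ \,0]^\top-[A_i\ \,B]\,W_i\,[A_i\ \,B]^\top\succ0,\quad i,j\in\mathcal N.
\label{eq:stab}
\end{equation}
Theorem~\ref{thm:stab} confirms that nothing is lost in this step.

\subsection{Margin and conditioning}
\begin{definition}\label{dfn:feas}
The test~\eqref{eq:det} or~\eqref{eq:stab} is $(\eps,\kappa)$-feasible if, after its subtracted term is multiplied by $(1-\eps)^{-2}$, it has a solution whose eigenvalues all lie in $[1/\kappa,1]$.
\end{definition}
\noindent The modified test asks that the Lyapunov function shrink by a factor $(1-\eps)^2$ per step. The upper bound on the eigenvalues is only a normalization, because solutions remain solutions when they are scaled down. Since the inequalities are strict, every feasible test is $(\eps,\kappa)$-feasible for some $\eps$ and $\kappa$.

\section{Solving LMIs by rank-one corrections}\label{sec:method}
Both tests are instances of the following problem. Find a tuple $P=(P_1,\dots,P_N)$ of positive-definite matrices such that
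\begin{equation}
H_e(P):=M_e+\sum_{t\in\mathcal T_e}s_tF_t^\top P_{i(t)}F_t\succ0\quad\text{for all }e.
\label{eq:lmi}
\end{equation}
Here $e$ indexes the LMIs, and $\mathcal T_e$ is the nonempty set of \emph{terms} of the $e$-th LMI. The symmetric matrices $M_e$, the rectangular matrices $F_t$ and the signs $s_t\in\{-1,1\}$ are given. All matrices have at most $n$ rows and columns, and every unknown occurs in some term. Let $T$ be the total number of terms, $r$ the largest number of terms in one LMI, and $\Delta$ the largest number of terms containing one unknown.

\begin{definition}\label{dfn:margin}
A positive-definite tuple $Q$ has margin $\eps$ if
\[
H^\eps_e(Q):=M_e+\sum_{t\in\mathcal T_e}(s_t-\eps)F_t^\top Q_{i(t)}F_t\succ0\quad\text{for all }e.
\]
\end{definition}
\noindent In words, the LMIs survive an unfavorable relative error $\eps$ in each term.

\subsection{Number of corrections}
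A \emph{counterexample} to $P$ is a pair $(e,v)$ with $v\neq0$ and $v^\top H_e(P)v\leqslant0$. Given one, put
\[
f_t=F_tv,\qquad\sigma=\sum_{t\in\mathcal T_e}f_t^\top P_{i(t)}f_t.
\]
If $\sigma=0$, then all $f_t$ vanish and $v^\top M_ev\leqslant0$, so~\eqref{eq:lmi} is infeasible. Otherwise, the associated \emph{correction} is
\begin{equation}
P_{i(t)}^{-1}\leftarrow P_{i(t)}^{-1}+\frac{\eps(\eps-s_t)}{4\sigma}f_tf_t^\top\quad\text{for each }t\in\mathcal T_e.
\label{eq:update}
\end{equation}
Progress is measured by the divergence
\[
D(Q,P)=\sum_i\Big(\tr(Q_iP_i^{-1}-I)-\ln\det(Q_iP_i^{-1})\Big).
\]
This is the sum of $\lambda-1-\ln\lambda$ over the eigenvalues $\lambda$ of the matrices $Q_iP_i^{-1}$, so it is non-negative.

\begin{theorem}\label{thm:count}
Apply $J$ corrections to a positive-definite tuple $P^0$, each for an arbitrary counterexample to the current iterate. All iterates are positive definite. Let $Y_e\succcurlyeq0$ be the sum of $\eps vv^\top/(4\sigma)$ over the corrections made for the $e$-th LMI. Then every positive-definite tuple $Q$ satisfies
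\begin{equation}
\sum_e\tr\big(Y_eH_e^\eps(Q)\big)\leqslant D(Q,P^0)-\frac{J\eps^2}{8}.
\label{eq:master}
\end{equation}
In particular, if $Q$ has margin $\eps$, then $J\leqslant8\eps^{-2}D(Q,P^0)$.
\end{theorem}
\noindent The bound involves neither the norms of the data nor the number of LMIs, which may even be infinite. If the eigenvalues of $Q$ lie in $[1/\kappa,1]$ and all $P_i^0=I$, then
\begin{equation}
D(Q,P^0)\leqslant Nn\ln\kappa.
\label{eq:Dbound}
\end{equation}
The number of corrections is thus linear in the order of the unknown matrices, although these have quadratically many entries.

\subsection{Cost of the corrections}
A correction is cheap to apply, but searching for the next counterexample by factoring even a single LMI takes on the order of $n^3$ operations. This would give a quartic method. Instead, we maintain representations
\begin{equation}
H_e(P)=R_e-\sum_{z\in\mathcal L_e}zz^\top,\qquad R_e\succ0,
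\label{eq:inv}
\end{equation}
in which $R_e^{-1}$ is stored and $\mathcal L_e$ is a list of pending vectors. The procedure repeats the following pass until all lists are empty.
\begin{enumerate}
\item Pick $z$ from a nonempty list $\mathcal L_e$. Compute $v=R_e^{-1}z$ and $\theta=1-z^\top v$.
\item If $\theta>0$, \emph{absorb} $z$: delete it from $\mathcal L_e$ and replace $R_e$ by $R_e-zz^\top$.
\item Otherwise, apply the correction for $(e,v)$, or stop if $\sigma=0$. The correction changes the LMIs by rank-one matrices. Add the positive ones to the corresponding $R_{e'}$, and enter the negative ones in the corresponding lists.
\end{enumerate}

\begin{theorem}\label{thm:cost}
The pair $(e,v)$ in Step~3 is always a counterexample, and $P$ solves~\eqref{eq:lmi} once all lists are empty. A run with at most $J$ corrections can be implemented, including its initialization, with
\begin{equation}
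O\big(Tn^3+Jr\Delta n^2\big)
\label{eq:cost}
\end{equation}
operations and $O(Tn^2)$ stored numbers.
\end{theorem}
\noindent The procedure updates the inverses of matrices that may become nearly singular. The next result shows that its speed does not rest on exact arithmetic.

\begin{proposition}\label{prop:bits}
Let $Q$ be a positive-definite tuple with $H_e^\eps(Q)\succcurlyeq\Lambda^{-1}I$ for all $e$. Suppose that $\Lambda$ also bounds $T$, $n$, $1/\eps$ and the norms of all $M_e$, $F_t$, $Q_i^{\pm1}$ and $(P_i^0)^{\pm1}$. Then a variant of the procedure that uses fixed-point numbers of $O(\ln\Lambda)$ bits finds an exact solution to~\eqref{eq:lmi}. Its number of operations is~\eqref{eq:cost} with $J=16\eps^{-2}D(Q,P^0)$.
\end{proposition}

Auxiliary unknowns remove the dependence on $r$ and $\Delta$ at the expense of logarithmic factors.

\begin{theorem}\label{thm:general}
Let $\eps$ and $\kappa$ be given, with $\|F_t\|\leqslant\kappa$ for all $t$. Suppose that some tuple $Q$ with eigenvalues in $[1/\kappa,\kappa]$ satisfies $H_e^\eps(Q)\succcurlyeq\kappa^{-1}I$ for all $e$. Then a solution to~\eqref{eq:lmi} can be computed deterministically in
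\[
O\big(Tn^3\,\eps^{-2}\ln^2(2T)\ln(\kappa T)\big)
\]
operations.
\end{theorem}
\noindent The factor $Tn^3$ is the classical cost of evaluating~\eqref{eq:lmi} once. The form~\eqref{eq:lmi} includes path-complete Lyapunov inequalities~\cite{Ahmadi2014}, the coupled Lyapunov inequalities of Markov jump systems, and discrete-time bounded-real inequalities at a fixed gain level.

\begin{remark}
Continuous-time inequalities also take the form~\eqref{eq:lmi}, because $2h(A^\top P+PA)$ is the difference of $(I+hA)^\top P(I+hA)$ and $(I-hA)^\top P(I-hA)$. If $A^\top Q+QA\prec-2\alpha Q$ and $A^\top QA\preccurlyeq\beta^2Q$, then the choice $h=1/\beta$ gives the margin $\alpha/\beta$. Stiff systems therefore have small margins.
\end{remark}

\section{Observer design and detectability}\label{sec:det}
For the test~\eqref{eq:det}, a counterexample is a transition from $v\neq0$ to $w=A_iv$ with $\|w\|^2_{P_j}\geqslant\|v\|_{P_i}^2+\|Cv\|^2$. With $\sigma=\|v\|_{P_i}^2+\|w\|_{P_j}^2$, the correction reads
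\begin{equation}
\begin{aligned}
P_i^{-1}&\leftarrow P_i^{-1}-\tfrac{\eps(1-\eps)}{4\sigma}vv^\top,\\
P_j^{-1}&\leftarrow P_j^{-1}+\tfrac{\eps(1+\eps)}{4\sigma}ww^\top.
\end{aligned}
\label{eq:detupdate}
\end{equation}
The first update raises the Lyapunov function at the start of the transition, and the second lowers it at the end.

\begin{theorem}\label{thm:det}
Given a polytopic system~\eqref{eq:system}, $\eps$ and $\kappa$, a deterministic algorithm with $O(N^2n_x^3\eps^{-2}\ln\kappa)$ operations and $O(N^2n_x^2)$ stored numbers does one of the following:
\begin{enumerate}
\item it returns a solution to~\eqref{eq:det} and the observer gain~\eqref{eq:L};
\item it correctly reports that~\eqref{eq:det} is not $(\eps,\kappa)$-feasible.
\end{enumerate}
For the quadratic test, in which $P_1=\dots=P_N$, the same holds with $N$ in place of $N^2$.
\end{theorem}
\noindent In the first case, the returned matrices satisfy~\eqref{eq:det} exactly, so the observer carries the full guarantee of Lemma~\ref{lem:tests}. In the second case, the matrices $Y_e$ in~\eqref{eq:master} certify the report. They resemble the certificates of nonexistence in~\cite{Meijer2023b}, but are restricted to the given margin and range of eigenvalues.

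If the margin is not known, one can try $\eps=1/4,1/8,\dots$ in turn. The costs form a geometric series, which is dominated by its last term. Decay factors $\rho<1$ are tested by replacing $A_i$ with $A_i/\rho$.

\section{Controller design and stabilizability}\label{sec:stab}
\subsection{Off-line synthesis}
\begin{theorem}\label{thm:stab}
The conditions~\eqref{eq:stabK} are feasible if and only if~\eqref{eq:stab} is. Given a polytopic system~\eqref{eq:system}, $\eps$ and $\kappa$, a deterministic algorithm with $O(N^2n_x^3\eps^{-2}\ln\kappa)$ operations and $O(N^2n_x^2)$ stored numbers does one of the following:
\begin{enumerate}
\item it returns matrices $S_i\succ0$ and gains $K_i$ satisfying~\eqref{eq:stabK};
\item it correctly reports that~\eqref{eq:stab} is not $(\eps,\kappa)$-feasible.
\end{enumerate}
\end{theorem}
\noindent This result concerns gains that are polytopic in $p_k$. We make no claim about the conditions in~\cite{Meijer2023} whose gains also depend on $p_{k+1}$.

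\begin{remark}
Let $a\geqslant1$ bound the norms of $A_i$, $B$ and $C$. A solution $Q$ as in Definition~\ref{dfn:feas} has margin $\eps$, and hence satisfies $H_e^{\eps/2}(Q)\succcurlyeq\frac{\eps}{2\kappa}I$. By Proposition~\ref{prop:bits}, an $(\eps,\kappa)$-feasible test~\eqref{eq:det} or~\eqref{eq:stab} can therefore be solved within the bound~\eqref{eq:main} using words of $O(\ln(Nn_xa\kappa/\eps))$ bits.
\end{remark}

\subsection{On-line synthesis}
When the number of vertices is exponentially large, even a quadratic test may be out of reach. Verifying one Lyapunov matrix over a box of parameters is NP-hard~\cite{BenTal2002}. A controller, however, needs the Lyapunov inequality only in the directions that it encounters. Consider
\begin{equation}
x_{k+1}=A_kx_k+B_ku_k+w_k,
\label{eq:ltv}
\end{equation}
where $w_k$ is a disturbance, and where $x_k$ and the matrices $(A_k,B_k)$, now indexed by time, are revealed at time $k$. Fix $\rho\in(0,1)$ and let
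\[
H_k(S)=B_kB_k^\top+S-\rho^{-2}A_kSA_k^\top.
\]
The controller stores $S$ and $S^{-1}$, starting from $S=I$. At time $k$, it computes
\begin{equation}
v=(S+B_kB_k^\top)^{-1}A_kx_k.
\label{eq:v}
\end{equation}
As long as $(k,v)$ is a counterexample to $S$, it applies~\eqref{eq:update} and recomputes $v$. It then sets $u_k=-B_k^\top v$, which is the feedback formula of~\cite[Theorem 2]{Meijer2023} for the current $S$.

\begin{theorem}\label{thm:online}
Suppose that some symmetric $Q$ with eigenvalues in $[1/\kappa,1]$ satisfies
\[
Q+B_kB_k^\top\succ\rho^{-2}(1-\eps)^{-2}A_kQA_k^\top\quad\text{for all }k.
\]
Then the controller makes at most $8n_x\eps^{-2}\ln\kappa$ corrections over all time, and
\begin{equation}
\|x_k\|\leqslant\kappa^{3n_x/\eps}\Big(\rho^k\|x_0\|+\sum_{j=0}^{k-1}\rho^{k-1-j}\|w_j\|\Big).
\label{eq:iss}
\end{equation}
Each correction, and each evaluation and check of~\eqref{eq:v}, takes $O(n_x^2n_u)$ operations.
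\end{theorem}
\noindent The controller uses $\rho$ and $\eps$, but not $Q$, $\kappa$, the parameter set or any future matrices. Forward Riccati equations have been proposed for the same purpose, with stability shown under additional assumptions such as symmetry of the closed loop~\cite{Weiss2012}. Stabilization through finitely many corrections is an established idea in adaptive control that goes back to~\cite{Yakubovich1966}. What Theorem~\ref{thm:online} adds is the count and cost of the corrections. Its bound on the transient is exponential in $n_x$, and many corrections may fall within one time step.

\section{Computational complexity}\label{sec:compl}
\subsection{Comparison with existing methods}
Table~\ref{tab} compares operation counts for~\eqref{eq:det} and~\eqref{eq:stab}. The total~\eqref{eq:main} is below the cost of one dense Newton step whenever $\eps^{-2}\ln\kappa$ is small compared with $Nn_x^3$. Storage drops from the order $N^2n_x^4$ of the Newton matrix to $O(N^2n_x^2)$. These are worst-case bounds, and no numerical experiments are reported here.

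\begin{table}[t]
\centering
\caption{Operation counts for the poly-quadratic tests}
\label{tab}
\begin{tabular}{@{}lll@{}}
\hline
Method & Size dependence & Dependence on $\eps,\kappa$\\
\hline
Dense interior point & $N^3n_x^6$ per step & logarithmic\\
Cutting plane~\cite{Lee2015} & at least $N^3n_x^6$ & polylogarithmic\\
Fast interior point~\cite{Jiang2020,Huang2022} & at least $(Nn_x^2)^\omega$ & logarithmic\\
Theorems~\ref{thm:det} and~\ref{thm:stab} & $N^2n_x^3$ & $\eps^{-2}\ln\kappa$\\
\hline
Checking one candidate & $N^2n_x^3$ & none\\
\hline
\end{tabular}
\end{table}

\subsection{Lower bounds}
One may ask whether another correction rule could do with fewer counterexamples. We settle this for the simplest test, a common quadratic Lyapunov function. The vertices $A_i$, and their number, are hidden. It is known only that some symmetric $Q$ with eigenvalues in $[1/\kappa,1]$ satisfies
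\begin{equation}
A_i^\top QA_i\prec(1-\eps)^2Q\quad\text{for all }i.
\label{eq:promise}
\end{equation}
A \emph{counterexample-guided method} repeatedly proposes a matrix $P\succ0$. A verifier accepts it if $A_i^\top PA_i\prec P$ for all $i$. Otherwise, the verifier returns a transition $(x,A_ix)$ of its choice with $x\neq0$ and $\|A_ix\|_P\geqslant\|x\|_P$. The method may use unlimited computation between proposals.

\begin{theorem}\label{thm:lower}
Let $n_x\geqslant2$, $\eps\leqslant1/7$ and $\kappa\geqslant\eps^{-8}$. The worst-case number of transitions needed by the best deterministic counterexample-guided method is
\[
\Theta\big(n_x\min\{n_x,\eps^{-2}\}\ln\kappa\big).
\]
For $\eps\geqslant n_x^{-1/2}$, the corrections~\eqref{eq:detupdate} attain this order.
\end{theorem}
\noindent In that range, the whole product $n_x\eps^{-2}\ln\kappa$ is thus necessary. The theorem does not restrict algorithms that read the matrices $A_i$ directly. For those, the exponent of $N$ in~\eqref{eq:main} is optimal under the strong exponential time hypothesis (SETH).

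\begin{proposition}\label{prop:seth}
Assume SETH, and let $c,\gamma>0$. No algorithm with running time $O(N^{2-\gamma}n_x^c)$ distinguishes infeasible instances of~\eqref{eq:det} from $(1/5,21n_x^2)$-feasible ones. This holds even for $C=0$ and rational entries of $O(\ln n_x)$ bits.
\end{proposition}

\section{Conclusions}\label{sec:concl}
We have shown that the poly-Q tests for detectability and for stabilizability by polytopic gains can be solved at $O(\eps^{-2}\ln\kappa)$ times the classical cost of checking them, whenever they are $(\eps,\kappa)$-feasible. In this sense, the cubic cost of LTI design carries over to polytopic LPV systems. The same corrections handle general LMIs with a relative margin and can be used on-line. It remains open whether a cubic method that reads the system matrices directly can lower the factor $\eps^{-2}$ to $\eps^{-1}$.

\section*{Appendix}
\subsection*{A. Existing results}
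\begin{lemma}[Sherman--Morrison]\label{lem:sm}
Let $R\succ0$, $c\in\mathbb R$ and $v=R^{-1}z$. Then $R+czz^\top\succ0$ if and only if $1+cz^\top v>0$. In that case,
\[
(R+czz^\top)^{-1}=R^{-1}-\frac{c}{1+cz^\top v}\,vv^\top.
\]
\end{lemma}

\begin{lemma}[\cite{Grunbaum1960}]\label{lem:grunbaum}
If the interior of a half-space does not contain the centroid of a convex body, then the half-space contains at most a fraction $1-\exp(-1)$ of the volume of the body.
\end{lemma}

\begin{lemma}[\cite{Abboud2017}]\label{lem:arw}
Assume SETH, and let $\gamma>0$. Given sets $\mathcal A,\mathcal B\subset\{0,1\}^d$ of $m$ vectors each, with $d=m^{o(1)}$, no algorithm approximates $\max_{a\in\mathcal A,\,b\in\mathcal B}a^\top b$ within a factor of two in time $O(m^{2-\gamma})$.
\end{lemma}

\subsection*{B. Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:count}]
We identify tuples with block-diagonal matrices. Put $\eta=\eps/4$. A correction from $P$ to $P_+$ is $P_+^{-1}=P^{-1}+\eta G$, where $G$ has the blocks
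\[
G_i=\frac1\sigma\sum_{t\in\mathcal T_e:\ i(t)=i}(\eps-s_t)f_tf_t^\top.
\]
The matrix $X=P^{1/2}GP^{1/2}$ is a sum of rank-one matrices. By the definition of $\sigma$, their norms add up to at most $1+\eps\leqslant4/3$. Hence $\tr X^2\leqslant2$ and $\|\eta X\|\leqslant\eps/3$, which gives
\begin{equation}
(1-\eps/3)P^{-1}\preccurlyeq P_+^{-1}\preccurlyeq(1+\eps/3)P^{-1}.
\label{eq:sandwich}
\end{equation}
In particular, $P_+\succ0$. The same bounds hold when only some of the updates~\eqref{eq:update} have been applied.

For every $Q$, we have $\sigma\tr(GQ)=v^\top(M_e-H_e^\eps(Q))v$. Moreover, $v^\top H_e^\eps(P)v=v^\top H_e(P)v-\eps\sigma\leqslant-\eps\sigma$. Therefore,
\begin{equation}
\tr\big(G(Q-P)\big)\leqslant-\eps-\sigma^{-1}v^\top H_e^\eps(Q)v.
\label{eq:lin}
\end{equation}
Since $\ln(1+z)\geqslant z-z^2$ for $z\geqslant-1/2$, we also have $\ln\det(I+\eta X)\geqslant\eta\tr(GP)-2\eta^2$. Together with~\eqref{eq:lin}, this yields
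\begin{align*}
D(Q,P_+)-D(Q,P)&=\eta\tr(GQ)-\ln\det(I+\eta X)\\
&\leqslant-\eta\eps+2\eta^2-\frac\eta\sigma v^\top H_e^\eps(Q)v\\
&=-\frac{\eps^2}8-\frac{\eps}{4\sigma}v^\top H_e^\eps(Q)v.
\end{align*}
Summing over the corrections and using $D\geqslant0$ proves~\eqref{eq:master}. If $Q$ has margin $\eps$, the left-hand side of~\eqref{eq:master} is non-negative, which bounds $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
{\bf Initialization:} Evaluate $H_e(P^0)$, and let $\mu_e$ be one plus the sum of the absolute values of its entries. Take $R_e=\mu_eI$, and let $\mathcal L_e$ consist of the columns of a Cholesky factor of $\mu_eI-H_e(P^0)\succcurlyeq I$. This establishes~\eqref{eq:inv} in $O(Tn^3)$ operations and creates at most $Tn$ pending vectors.

{\bf Correctness:} Step~2 preserves~\eqref{eq:inv}, with $R_e\succ0$ by Lemma~\ref{lem:sm}. In Step~3, $z^\top v\geqslant1$, so $v\neq0$ and
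\begin{equation}
v^\top H_e(P)v\leqslant v^\top(R_e-zz^\top)v=(1-\theta)\theta\leqslant\theta\leqslant0.
\label{eq:theta}
\end{equation}
Thus $(e,v)$ is a counterexample. Apply the at most $r$ updates~\eqref{eq:update} one after another. By~\eqref{eq:sandwich} and Lemma~\ref{lem:sm}, each of them changes one $P_i$ by a matrix $\pm gg^\top$. This changes each of the at most $\Delta$ terms $t$ with $i(t)=i$ by $\pm s_t(F_t^\top g)(F_t^\top g)^\top$. Entering these changes as described in Step~3 restores~\eqref{eq:inv}. When all lists are empty, $H_e(P)=R_e\succ0$ for every $e$.

{\bf Cost:} By Lemma~\ref{lem:sm}, a pass that absorbs a vector takes $O(n^2)$ operations. A pass that makes a correction takes $O(r\Delta n^2)$ operations and creates at most $r\Delta$ pending vectors. There are therefore at most $Tn+Jr\Delta$ absorptions, which gives~\eqref{eq:cost}. To limit storage, compress a list whenever it reaches $2n$ vectors: form $\sum zz^\top$ and replace the list by the at most $n$ columns of a Cholesky factor. This takes $O(n^3)$ operations and removes at least $n$ pending vectors, so~\eqref{eq:cost} is unaffected.
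\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
Put $\delta=1/(8\Lambda)$, and change the procedure in three ways.
\begin{enumerate}
\item Set up~\eqref{eq:inv} for $H_e-\delta I$, and do not compress the lists.
\item Absorb $z$ if $\theta>\delta\|v\|^2$, and make a correction otherwise.
\item Whenever the $j$-th diagonal entry of some $P_i$ is at least $2\Lambda$, first make the correction with $v=\mathbf e_j$ for the auxiliary LMI $2\Lambda I-P_i\succ0$. The tuple $Q$ has margin $\eps$ for this LMI.
\end{enumerate}
We regard the stored symmetric matrices and vectors as exact, define $R_e$ as the inverse of the stored $R_e^{-1}$, and define the residual $E_e$ by
\[
H_e(P)-\delta I=R_e-\sum_{z\in\mathcal L_e}zz^\top+E_e.
\]
Call a quantity \emph{moderate} if its norm is at most $\Lambda^{O(1)}$, with an exponent that depends neither on the pass nor on the rounding unit $\mathsf u$. Let $\mathsf u=\Lambda^{-c}$ for a large constant $c$. We prove the following by induction over the passes.
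\begin{itemize}
\item[(a)] $\|E_e\|\leqslant\delta$, and every correction lowers $D(Q,P)$ by at least $\eps^2/16$.
\item[(b)] The matrices $P_i$ and $R_e$ are positive definite. They, their inverses, the pending vectors and the reciprocals of all divisors are moderate.
\end{itemize}

{\bf Sizes:} Since $D_0=D(Q,P^0)$ is moderate, (a) makes the number of passes moderate. The inequality $\lambda-1-\ln\lambda\geqslant\lambda/2-1$ gives $Q_i\preccurlyeq(2D_0+2)P_i$, so $P_i^{-1}$ is moderate. By~\eqref{eq:sandwich}, an ordinary correction enlarges $P_i$ by at most a factor $9/8$, and an auxiliary correction decreases it. Hence $\tr P_i\leqslant3n\Lambda$. It follows that all rank-one changes of the LMIs, all pending vectors and all $R_e$ are moderate. The divisors in Lemma~\ref{lem:sm} are at least $7/8$ for updates of $P_i$, and at least one for additions to $R_e$.

Since $\theta\geqslant1-\|z\|\|v\|$, either $\theta\geqslant1/2$ or $1/\|v\|\leqslant2\|z\|$. The rounded comparison therefore guarantees $\theta\geqslant\delta\|v\|^2/2$ when $z$ is absorbed, and $\theta\leqslant2\delta\|v\|^2$ otherwise. In the first case, $1/\theta$ is moderate, and $\tr R_e^{-1}$ grows by $\|v\|^2/\theta\leqslant2/\delta$. As this growth is additive, $R_e^{-1}$ stays moderate. In the second case, $1/\|v\|$ is moderate, and the computation in~\eqref{eq:theta} gives
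\[
v^\top H_e(P)v\leqslant4\delta\|v\|^2.
\]
So $v$ is a counterexample for $H_e-4\delta I\succ0$. This LMI has the same correction as $H_e\succ0$, and $Q$ has margin $\eps$ for it. Finally, $1/\sigma$ is moderate because
\[
4\delta\|v\|^2\leqslant v^\top\big(H_e(Q)-H_e(P)\big)v\leqslant(2D_0+3)\sigma.
\]

{\bf Errors:} Each use of Lemma~\ref{lem:sm} involves a bounded number of products, sums, square roots and divisions of moderate arrays. Its result, and the inverse of that result, thus differ from the exact values for the stored inputs by a moderate multiple of $\mathsf u$. The same bound holds for the residual of the initial Cholesky factorization. An exact pass leaves every $E_e$ unchanged and changes $P^{-1}$ by exactly~\eqref{eq:update}. The errors in $E_e$ therefore add up and are not amplified. Likewise, the decrease of at least $\eps^2/8$ from the proof of Theorem~\ref{thm:count} is perturbed by a moderate multiple of $\mathsf u$. A sufficiently large $c$ closes the induction.

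By (a), there are at most $16\eps^{-2}D_0$ corrections. At termination, $H_e(P)=R_e+\delta I+E_e\succ0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
{\bf Construction:} Put $\delta=1/(\kappa T)$. For each sign $s\in\{-1,1\}$, we introduce unknowns $X\succ0$ of sign $s$, each with a defining expression $\phi_X$.
\begin{itemize}
\item For each $i$, take a balanced binary tree with root $P_i$ and one leaf for each term $t$ with $i(t)=i$ and $s_t=s$. Every node $X$ other than the root is a new unknown, and $\phi_X$ is its parent.
\item For each term $t$ of sign $s$, with leaf $X'$, introduce $X_t$ with $\phi_{X_t}=F_t^\top X'F_t+\delta I$.
\item For each $e$, take a balanced binary tree whose leaves are the $X_t$ with $t\in\mathcal T_e$ and $s_t=s$. Every inner node $X$ is a new unknown, and $\phi_X$ is the sum of its children. Call the root $X_e^s$, with $X_e^s=0$ if there are no leaves.
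\end{itemize}
Impose $s(\phi_X-X)\succ0$ for each new unknown, and replace the $e$-th LMI by
\begin{equation}
M_e-\delta\sum_{t\in\mathcal T_e}s_tI+X_e^{+}-X_e^{-}\succ0.
\label{eq:root}
\end{equation}
The new system has $O(T)$ unknowns and terms, with $r\leqslant3$ and $\Delta\leqslant4$. Let $\Sigma_e^s(P)$ be the sum of $F_t^\top P_{i(t)}F_t+\delta I$ over the terms $t\in\mathcal T_e$ of sign $s$. Every solution of the new system has $X_e^+\preccurlyeq\Sigma_e^+(P)$ and $X_e^-\succcurlyeq\Sigma_e^-(P)$. Hence~\eqref{eq:root} implies $H_e(P)\succ0$.

{\bf Margin:} Chains of definitions have length at most $h=2\lceil\log_2T\rceil+1$. Put $\eps'=\eps/(6h+6)$, so that
\[
(1+3\eps')^{h+1}\leqslant1+\eps,\qquad(1-3\eps')^{h+1}\geqslant1-\eps.
\]
Set $P=Q$ and, recursively, $X=(1-3s\eps')\phi_X$. Then
\[
s(\phi_X-X)=3\eps'\phi_X\succ\eps'(\phi_X+X),
\]
so each defining LMI holds with margin $\eps'$. Furthermore,
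\begin{align*}
(1-\eps')X_e^+&\succcurlyeq(1-\eps)\Sigma_e^+(Q),\\
(1+\eps')X_e^-&\preccurlyeq(1+\eps)\Sigma_e^-(Q).
\end{align*}
The matrix that tests the margin $\eps'$ in~\eqref{eq:root} is therefore at least $H_e^\eps(Q)-\eps\delta TI\succ0$. All eigenvalues of this solution lie in $[1/\bar\kappa,\bar\kappa]$, where $\bar\kappa=3T\kappa^3$. Starting every unknown at $\bar\kappa I$ gives an initial divergence of $O(Tn\ln\bar\kappa)$. Theorems~\ref{thm:count} and~\ref{thm:cost}, applied with $\eps'$, complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For $M,\Psi,\Phi\succcurlyeq0$, the inequality $1+\eps\leqslant(1-\eps)^{-1}$ gives
\begin{multline}
M+(1-\eps)\Psi-(1+\eps)\Phi\\
\succcurlyeq(1-\eps)\big(M+\Psi-(1-\eps)^{-2}\Phi\big).
\label{eq:rate}
\end{multline}
A solution $Q$ as in Definition~\ref{dfn:feas} therefore has margin $\eps$. Run the procedure from $P_i^0=I$, and abort it if the number of corrections exceeds $8Nn_x\eps^{-2}\ln\kappa$. By Theorem~\ref{thm:count} and~\eqref{eq:Dbound}, this cannot happen for an $(\eps,\kappa)$-feasible test. If the run is not aborted, it returns a solution. Since $T=2N^2$, $r=2$ and $\Delta=2N$, Theorem~\ref{thm:cost} gives the stated bounds. The gain~\eqref{eq:L} takes $O(Nn_x^3)$ further operations. In the quadratic test there is one unknown, $T=\Delta=2N$, and $8n_x\eps^{-2}\ln\kappa$ corrections suffice.
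\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
By the Schur complement, the positive-definite matrices of order $n_x+n_u$ are exactly those of the form
\[
W_i=\begin{bmatrix}S_i&S_iK_i^\top\\K_iS_i&K_iS_iK_i^\top+U_i\end{bmatrix},\quad S_i\succ0,\ U_i\succ0.
\]
The left-hand side of~\eqref{eq:stab} then equals that of~\eqref{eq:stabK} minus $BU_iB^\top$. So~\eqref{eq:stab} implies~\eqref{eq:stabK}, and the converse holds for sufficiently small $U_i$. Recovering $S_i$ and $K_i$ from $W_i$ takes $O(n_x^3)$ operations.

The test~\eqref{eq:stab} has the form~\eqref{eq:lmi} with $M_e=0$, $n=n_x+n_u\leqslant2n_x$, $T=2N^2$, $r=2$ and $\Delta=2N$. The proof of Theorem~\ref{thm:det} now applies with a budget of $8Nn\eps^{-2}\ln\kappa$ corrections.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
By~\eqref{eq:rate}, $Q$ has margin $\eps$ for all the LMIs $H_k\succ0$. Theorem~\ref{thm:count} and~\eqref{eq:Dbound} bound the number of corrections. The cost follows from Lemma~\ref{lem:sm} and from the Woodbury identity applied to~\eqref{eq:v}.

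Let $S$ and $v$ be the values after the corrections at time $k$. Put $Z_k=S^{-1}$ and $\tau=v^\top(S+B_kB_k^\top)v$. Since $v^\top H_k(S)v\geqslant0$, the Cauchy--Schwarz inequality gives
\[
\tau=v^\top A_kx_k\leqslant\|A_k^\top v\|_S\|x_k\|_{Z_k}\leqslant\rho\sqrt\tau\,\|x_k\|_{Z_k}.
\]
By~\eqref{eq:v}, $A_kx_k+B_ku_k=Sv$, and $\|Sv\|_{Z_k}^2\leqslant\tau$. Hence
\[
\|x_{k+1}\|_{Z_k}\leqslant\rho\|x_k\|_{Z_k}+\|w_k\|_{Z_k}.
\]
Let $J_k$ be the number of corrections up to and including time $k$, and put $a_k=(1+\eps/3)^{-J_k/2}\|x_k\|_{Z_k}$. The upper bound in~\eqref{eq:sandwich} gives $a_0\leqslant\|x_0\|$ and $a_{k+1}\leqslant\rho a_k+\|w_k\|$. The lower bound gives
\[
\|x_k\|\leqslant\Big(\frac{1+\eps/3}{1-\eps/3}\Big)^{J_k/2}a_k\leqslant\exp(3\eps J_k/8)\,a_k.
\]
Since $J_k\leqslant8n_x\eps^{-2}\ln\kappa$, this proves~\eqref{eq:iss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
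{\bf Upper bounds:} With a common matrix and $C=0$, the correction~\eqref{eq:detupdate} uses only the returned transition. By Theorem~\ref{thm:count}, \eqref{eq:Dbound} and~\eqref{eq:rate}, it needs at most $8n_x\eps^{-2}\ln\kappa$ transitions.

Alternatively, propose the centroid of the set of matrices $0\preccurlyeq P\preccurlyeq2I$ that satisfy $y^\top Py\leqslant x^\top Px$ for all transitions $(x,y)$ returned so far. By~\eqref{eq:promise}, this set always contains $\{P:Q\preccurlyeq P\preccurlyeq Q+(\eps/\kappa)I\}$, which is a copy of the initial set scaled by $\eps/(2\kappa)$. By Lemma~\ref{lem:grunbaum}, this method needs $O(n_x^2\ln(\kappa/\eps))=O(n_x^2\ln\kappa)$ transitions.

{\bf A family of norms:} For the lower bound, we use an adversary argument in the style of~\cite{Littlestone1988}. Put
\[
q=\lfloor n_x/2\rfloor,\quad d=\min\{q,\lfloor(7\eps)^{-2}\rfloor\},\quad\ell=\lfloor\log_9\sqrt\kappa\rfloor.
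\]
Choose $\mathcal E\subset\mathbb N_{[1,q]}^2$ with exactly $d$ elements in each row and each column. For signs $\zeta_{ijs}\in\{-1,1\}$, define $\Gamma\in\mathbb R^{q\times q}$ by
\[
\Gamma_{ij}=\frac1{\sqrt d}\sum_{s=0}^{\ell-1}3^{-s}\zeta_{ijs}\quad\text{for }(i,j)\in\mathcal E,
\]
and by $\Gamma_{ij}=0$ elsewhere. Define $Q\succ0$ through
\[
\|(a,b)\|_Q^2=\|a+\Gamma b\|^2+9^{-\ell}\|b\|^2,\quad a,b\in\mathbb R^q.
\]
If $n_x$ is odd, add one unused coordinate with weight one. The absolute row and column sums of $\Gamma$ are at most $\frac32\sqrt d$, so $1+\|\Gamma\|\leqslant1/\eps$. The condition number of $Q$ is thus at most
\[
(1+\|\Gamma\|)^49^\ell\leqslant\eps^{-4}\sqrt\kappa\leqslant\kappa.
\]
A multiple of $Q$ therefore has its eigenvalues in $[1/\kappa,1]$.

{\bf The verifier:} The verifier fixes one sign per proposal, in order of increasing $s$. Let $\Gamma^{(s)}$ be the part of $\Gamma$ contributed by the levels below $s$. It is known when the turn of $(i,j,s)$ comes. The verifier forms
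\[
w_{\pm}=\big(\pm3^{-s}\mathbf e_i-\Gamma^{(s)}\mathbf e_j,\ \mathbf e_j\big).
\]
Given the proposal $P$, it chooses $\zeta=\zeta_{ijs}$ such that $\|w_{-\zeta}\|_P\geqslant\|w_\zeta\|_P$, and returns $(x,y)=(w_\zeta,w_{-\zeta})$.

We check that this answer is legitimate however the later signs are chosen. The matrix $\Omega=3^s(\Gamma-\Gamma^{(s)})$ satisfies $\zeta\Omega_{ij}\geqslant1/(2\sqrt d)$ and $\|\Omega\mathbf e_j\|^2\leqslant9/4$. Moreover,
\[
9^s\|w_\pm\|_Q^2=\tau\pm2\Omega_{ij},
\]
where $\tau=1+\|\Omega\mathbf e_j\|^2+9^{s-\ell}<7/2$. Consequently,
\[
\frac{\|y\|_Q^2}{\|x\|_Q^2}\leqslant1-\frac{2|\Omega_{ij}|}{\tau}<1-\frac2{7\sqrt d}\leqslant1-2\eps<(1-\eps)^2.
\]
Once all signs are fixed, introduce for each returned pair the vertex $A=yx^\top Q/(x^\top Qx)$. Then $Ax=y$, and the norm of $A$ induced by $\|\cdot\|_Q$ is $\|y\|_Q/\|x\|_Q<1-\eps$. These vertices satisfy~\eqref{eq:promise}, and all the answers were valid counterexamples for them. The method has thus received $qd\ell$ transitions. The claim follows from $q\geqslant n_x/3$, $d\geqslant\min\{n_x/3,\eps^{-2}/98\}$ and $\ell\geqslant(\ln\kappa)/6$.
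\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seth}]
Take $\mathcal A$ and $\mathcal B$ as in Lemma~\ref{lem:arw}, and let $\mu$ be the maximal inner product. Put $n_x=d+1$, $\hat a=(0,a)$ and $\hat b=(0,b)$. For a threshold $\tau\in\mathbb N_{[1,d]}$, use $C=0$ and the $N=2m$ vertices
\[
A_a=\tau^{-1}\hat a\,\mathbf e_1^\top\ \ (a\in\mathcal A),\qquad A_b=\mathbf e_1\hat b^\top\ \ (b\in\mathcal B).
\]
If $\mu\geqslant\tau$, then some product $A_bA_a$ has an eigenvalue of at least one, so~\eqref{eq:det} is infeasible.

If $\mu\leqslant\tau/2$, put $\delta=1/(10d)$, $Q_a=\mathbf e_1\mathbf e_1^\top+\delta I$ and $Q_b=2\hat b\hat b^\top+\delta I$. For every vertex $j$,
\begin{align*}
A_a^\top Q_jA_a&\preccurlyeq(\tfrac12+\delta d)\,\mathbf e_1\mathbf e_1^\top\prec(\tfrac45)^2Q_a,\\
A_b^\top Q_jA_b&\preccurlyeq(1+\delta)\,\hat b\hat b^\top\prec(\tfrac45)^2Q_b.
\end{align*}
The eigenvalues of the $Q_j$ lie in $[\delta,2d+\delta]$. After scaling, these matrices show that~\eqref{eq:det} is $(1/5,21n_x^2)$-feasible.

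Now run the supposed algorithm, within its time bound, for all $d$ thresholds. The largest threshold declared infeasible, or zero if there is none, lies in $[\mu,2\mu]$. The total time is $m^{2-\gamma+o(1)}$, which contradicts Lemma~\ref{lem:arw}.
\end{proof}

\end{document}
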